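# Lifted cover inequalities and ideal clutters on dismantlable precedence orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Park gave a combinatorial procedure that lifts induced cover inequalities for the precedence-constrained knapsack problem. We ask when its output is independent of the lifting sequence, and when the lifted inequalities then describe the polytope. Sequence independence holds for all incomparable sets exactly on dismantlable orders, which include all orders whose Hasse diagram is a forest. On these orders we reduce any independence system with precedence constraints to an ordinary set covering problem with the same integrality gap. This extends Lehman's theorems on blockers and minimally nonideal clutters. On every other order, both extensions fail for a knapsack instance with one additional free item. For knapsack instances on dismantlable orders, we characterize when the lifted inequalities, precedence constraints and bounds describe the polytope. Such instances can be recognized and solved in polynomial time.

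*Keywords:* Lifting procedure; Knapsack problem; Cover inequality; Ideal clutter; Dismantlable lattice

## 1. Introduction

Let $N$ be a set of $n$ items with a partial order $\preceq$, weights $a_i\in\mathbb Z_+$, profits $w_i\in\mathbb Z$ and an integer capacity $b$. The precedence-constrained knapsack problem is

$$
\text{(PK)}\qquad \max\Big\{\sum_{i\in N}w_ix_i:\ \sum_{i\in N}a_ix_i\le b,\quad x_i\ge x_j\ \text{ if } i\preceq j,\quad x\in\{0,1\}^N\Big\}.
$$

Following Boyd [4], Park and Park [14] studied cover inequalities for (PK). Their Procedure A lifts such an inequality on the common predecessors of the items in the cover. Its output may depend on the lifting sequence, and they showed how to choose the best one. They also observed that the procedure applies to any independence system with precedence constraints.

This paper asks on which partial orders the sequence never matters, and when Procedure A then supplies all the inequalities that are needed. Call an instance *exact* if its polytope is described by the lifted inequalities, the precedence constraints and the bounds. The knapsack row itself is not part of this description. We prove the following.

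1. The sequence never matters if and only if the order is *dismantlable*: its items can be removed one by one, each having at most one immediate predecessor and at most one immediate successor when removed.
2. On a dismantlable order, every independence system has the same integrality gap as its *reversal*, the analogue of the blocker. It is exact if and only if all its minors without precedence constraints are ideal clutters.
3. On any other order, both statements in 2 fail for some instance of (PK), once one item without precedence relations is added.
4. An instance of (PK) on a dismantlable order is exact if and only if $T\setminus S$ is connected for every minimal infeasible $T$ and maximal feasible $S$, both closed under predecessors. This can be tested in polynomial time, and the exact instances can be solved in polynomial time.

Van de Leensel et al. [11] interpreted the lifting coefficients combinatorially and showed that for tree knapsack problems all of them can be computed in polynomial time. Further facets and separation methods appear in [2, 6]. The closest result on sequence independence is due to Atamtürk and Zhang [1]. For a related mixed-integer flow set, they proved it for arborescences and gave a complete description for total orders.

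Without precedence constraints, the statements in 2 belong to the theory of Lehman [12, 13] and Fulkerson [7], on which our proofs rely. In that case Laurent and Sassano [10] showed that the minimal cover inequalities suffice for every capacity exactly when the weights are weakly superincreasing. The corresponding excluded minors are the degenerate projective planes, and Del Pia et al. [5] proved this also for totally ordered multiple knapsacks. Gupte [8] treated superincreasing knapsacks with bounded integer variables. We know of no earlier characterization of the exact instances of (PK), even for rooted trees.

Section 2 fixes the notation, and Section 3 rewrites the lifted inequalities in terms of connected components. Section 4 gives a procedure that removes the precedence constraints. Section 5 treats minors, and Section 6 treats orders that are not dismantlable. Section 7 returns to the knapsack constraint, and Section 8 contains concluding remarks.

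## 2. Notations and definitions

For $X\subseteq N$, let $\chi^X$ be its characteristic vector and let $a(X)=\sum_{i\in X}a_i$, and similarly for other vectors. The *components* of $X$ are those of the graph on $X$ that joins comparable items. Their number is $\kappa(X)$, with $\kappa(\emptyset)=0$.

A *lower set* is closed under taking predecessors, and an *upper set* is the complement of a lower set. Put

$$T(C)=\{i: i\preceq j\text{ for some }j\in C\},\qquad U(i)=\{j:i\preceq j\}.$$

Let $O$ be the set of $x\in[0,1]^N$ satisfying the precedence constraints. Let $K$ be the cone of all $y\ge0$ with $y_i\le y_j$ whenever $i\preceq j$. For $y\in K$, the level sets $F_t(y)=\{i:y_i>t\}$ are upper sets, and $y=\int_0^\infty\chi^{F_t(y)}\,dt$.

**Definition 2.1.** A *system* $\mathcal S$ is a possibly empty family of lower sets, called *feasible*, such that every lower set contained in a feasible set is feasible. The other lower sets are *infeasible*. An *induced cover* (IC) is a set $C$ of pairwise incomparable items with $T(C)$ infeasible.

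An instance of (PK) is the system of lower sets $S$ with $a(S)\le b$. We do not assume that every item belongs to a feasible set.

We recall the output of Procedure A [14]. For an incomparable set $C$, let $R_2(C)$ consist of the items with at least two successors in $C$. A *lifting sequence* is a listing $i_1,\dots,i_q$ of $R_2(C)$ in which every item comes after its successors. With $B_k=\{i_1,\dots,i_k\}$, the procedure sets

$$\gamma_{i_k}=\kappa(C\cup B_{k-1})-\kappa(C\cup B_k).$$

In the variables $y=\mathbf 1-x$, the lifted inequality is

$$\pi y:=y(C)-\sum_{i\in R_2(C)}\gamma_iy_i\ \ge\ 1. \tag{1}$$

Let $P=\operatorname{conv}\{\chi^S:S\in\mathcal S\}$. Let $P_A$ be the set of $x\in O$ that satisfy (1) for every IC, minimal or not, and every lifting sequence.

**Definition 2.2.** The system is *exact* if $P=P_A$.

If the order is *trivial*, that is, no two items are comparable, exactness means that the clutter of minimal infeasible sets is ideal.

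**Definition 2.3.** The *reversal* $\mathcal S^*$ is the system on the reversed order whose feasible sets are the complements of the infeasible sets of $\mathcal S$.

The reversal of (PK) is again of the form (PK), with the same weights and capacity $a(N)-b-1$. On the trivial order, reversal replaces a clutter by its blocker.

**Definition 2.4.** An item is *irreducible* if it has at most one immediate predecessor and at most one immediate successor. The order is *dismantlable* if its items can be listed as $v_1,\dots,v_n$ so that each $v_k$ is irreducible in the order induced on $\{v_k,\dots,v_n\}$.

The term comes from lattice theory [9]. Examples are the orders whose Hasse diagram is a forest, with arcs oriented arbitrarily, and products of two chains.

## 3. The lifted inequalities and connected components

For $T\subseteq N$ and $y\in K$, define

$$\Lambda_T(y)=\int_0^\infty\kappa(T\cap F_t(y))\,dt .$$

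The first assertion below is a form of the greedy rule of [14, Section 6].

**Lemma 3.1.** *Let $C$ be incomparable and $T=T(C)$. For $y\in K$, the minimum of $\pi y$ over all lifting sequences is $\Lambda_T(y)$. Hence $\Lambda_T$ is positively homogeneous and superadditive on $K$. All sequences give the same inequality if and only if $\Lambda_T$ is linear on $K$.*

**Proof.** Write $R_2=R_2(C)$. For $B\subseteq R_2$, consider the equivalence relation on $C$ generated by having a common predecessor in $B$. It has $\ell(B)=\kappa(C\cup B)$ classes. For $i\in R_2\setminus B$, the difference $\ell(B)-\ell(B\cup\{i\})$ is one less than the number of classes containing a successor of $i$. It therefore cannot increase as $B$ grows.

Let $F$ be an upper set. Summing over the items of $F\cap R_2$ along the sequence gives

$$\gamma(F\cap R_2)\le |C|-\ell(F\cap R_2),$$

with equality if $F\cap R_2$ is an initial segment. Items of $C\setminus F$ form singleton classes, and items with only one successor in $C$ join no classes. Thus $\ell(F\cap R_2)=|C\setminus F|+\kappa(F\cap T)$. It follows that

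$$\pi(F)\ge\kappa(F\cap T), \tag{2}$$

again with equality if $F\cap R_2$ is an initial segment.

Integration gives $\pi y\ge\Lambda_T(y)$. Equality holds when $R_2$ is listed by nonincreasing $y_i$, with successors first in case of ties. This proves the first two assertions, and shows that sequence independence implies linearity.

Conversely, suppose $\Lambda_T(y)=\pi^0y$ on $K$. Any lifting sequence extends to a listing of $N$ with successors first. The initial segments of this listing are upper sets whose characteristic vectors span $\mathbb R^N$, and (2) is tight for each of them. Hence $\pi=\pi^0$. $\square$

We use the two polyhedra

$$D=(\mathbf 1-P)+K,\qquad D_A=\{y\in K:\Lambda_T(y)\ge1\text{ for all infeasible }T\}.$$

The complement of a feasible set meets every infeasible set, so $D\subseteq D_A$. Define

$$\operatorname{gap}(\mathcal S)=\inf\{\alpha\ge1:\alpha D_A\subseteq D\}.$$

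On the trivial order, $D_A$ is the usual set covering polyhedron, $D$ is its integer hull, and $\operatorname{gap}(\mathcal S)$ is its integrality gap.

**Proposition 3.2.** *We have $P=\{x\in O:\mathbf 1-x\in D\}$ and $P_A=\{x\in O:\mathbf 1-x\in D_A\}$. The system is exact if and only if $\operatorname{gap}(\mathcal S)=1$.*

**Proof.** The formula for $P_A$ follows from Lemma 3.1.

Let $y\in D$ with $y\le\mathbf 1$. Write $y=y^0+h$, where $y^0\in\mathbf 1-P$, $h\in K$, and $y^0(N)$ is as large as possible. Suppose that the support $G$ of $h$ is nonempty. Then $y^0<1$ on $G$. So a convex combination representing $y^0$ uses the complement $F$ of a feasible set with $G\not\subseteq F$. For small $\varepsilon>0$, move weight $\varepsilon$ from $F$ to $F\cup G$, and replace $h$ by $h-\varepsilon\chi^G+\varepsilon\chi^{F\cap G}\in K$. This keeps $y$ and increases $y^0(N)$, a contradiction. Hence $h=0$, which proves the formula for $P$.

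Since $D$ is closed, gap one means $D=D_A$, and this now implies exactness. Conversely, let $P=P_A$ and $y\in D_A$, and put $\bar y_i=\min\{y_i,1\}$. If $y\le1$ on an infeasible $T$, then $\Lambda_T(\bar y)=\Lambda_T(y)$. Otherwise $T$ meets $F_t(\bar y)$ for all $t<1$. In both cases $\Lambda_T(\bar y)\ge1$. Thus $\bar y\in\mathbf 1-P$, and $y\in D$ because $y-\bar y\in K$. $\square$

## 4. Removing the precedence constraints

Let $v$ be irreducible, with immediate predecessor $v^-$ and immediate successor $v^+$. If one of them is missing, we use a fictitious item $\bot$ or $\top$, respectively. By convention, $\bot$ belongs to every lower set and no upper set, and the opposite holds for $\top$. We put $x_\bot=1$ and $x_\top=0$. For $y\in K$ we put $y_\bot=0$ and $y_\top=+\infty$.

To *detach* $v$, make it incomparable with all other items and keep all remaining relations. Primes refer to the resulting order. For a lower set $S$ of the new order, let $\rho(S)$ agree with $S$ outside $v$, and let

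$$v\in\rho(S)\iff\text{at least two of }v^-,v,v^+\text{ belong to }S. \tag{3}$$

Then $\rho(S)$ is a lower set of the old order. The map $\rho$ preserves inclusion and fixes the old lower sets. The new system is $\mathcal S'=\{S:\rho(S)\in\mathcal S\}$.

**Procedure B**

(*Initialization*) Take a system $\mathcal S$ on a dismantlable order, and a list $v_1,\dots,v_n$ as in Definition 2.4.

(*Step $k$*, for $k=1,\dots,n$) Record $v_k^-$ and $v_k^+$ in the current order, and detach $v_k$.

The result is a system $\mathcal S^\circ$ on the trivial order. We first analyze a single step.

**Lemma 4.1.** *Let $v$ be irreducible, $T$ a lower set and $y\in K$. Then*

$$
\Lambda_T(y)=\Lambda_{T\setminus\{v\}}(y)+
\begin{cases}y_v-y_{v^-}&\text{if }v\in T\text{ and }v^+\notin T,\\ 0&\text{otherwise.}\end{cases}
$$

**Proof.** Let $F$ be an upper set with $v\in F\cap T$. If $v^-\notin F$ and $v^+\notin T$, then $v$ is isolated in $F\cap T$. Otherwise $F\cap T$ contains $v^-$ or $v^+$. That item is comparable with every other item comparable with $v$, so deleting $v$ does not change $\kappa(F\cap T)$. Now integrate over $F=F_t(y)$. $\square$

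Repeated application, together with Lemma 3.1, gives the following.

**Corollary 4.2.** *On a dismantlable order, with $v^-$ and $v^+$ as recorded by Procedure B,*

$$\Lambda_T(y)=\sum_{v\in T:\ v^+\notin T}(y_v-y_{v^-}) \tag{4}$$

*for every lower set $T$. In particular, the output of Procedure A does not depend on the lifting sequence.*

For a single step, define maps $\varphi:K\to K'$ and $\psi:K'\to K$ that change only coordinate $v$:

$$\varphi(y)_v=y_v-y_{v^-},\qquad \psi(z)_v=\min\{z_v+z_{v^-},\,z_{v^+}\}.$$

Both are positively homogeneous. Moreover $\psi(\varphi(y))=y$, and $z-\varphi(\psi(z))$ is a nonnegative multiple of $\chi^{\{v\}}\in K'$.

**Lemma 4.3.** *The map $\varphi$ sends $D$ into $D'$ and $D_A$ into $D'_A$. The map $\psi$ sends $D'$ into $D$ and $D'_A$ into $D_A$.*

**Proof.** (a) For an old lower set $S$ we have $\varphi(\chi^{N\setminus S})=\chi^{N\setminus S'}$, where $S'=S$ if $v^-\in S$, and $S'=S\cup\{v\}$ otherwise. In both cases $\rho(S')=S$. Since $\varphi$ is linear, $\varphi(D)\subseteq D'$.

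(b) Write $z\in D'$ as $\sum_j\lambda_j\chi^{N\setminus S_j}$, where the $S_j$ are new lower sets, $\lambda_j\ge0$, and the feasible $S_j$ have total weight at least one. Then

$$y^1=\sum_j\lambda_j\chi^{N\setminus\rho(S_j)}$$

belongs to $D$ and agrees with $z$ outside $v$. If $v\notin\rho(S_j)$, then $S_j$ omits $v$ or $v^-$. Hence $y^1_v\le z_v+z_{v^-}$. Also $y^1_v\le z_{v^+}$, so $y^1_v\le\psi(z)_v$.

If $v^+=\top$, then $\chi^{\{v\}}\in K$ and $\psi(z)\in D$. Otherwise, delete $v$ from every $\rho(S_j)$ that omits $v^+$. This preserves lower sets and feasibility. It gives $y^2\in D$, equal to $z$ outside $v$, with $y^2_v=z_{v^+}$. The point $\psi(z)$ lies between $y^1$ and $y^2$, so it belongs to $D$.

(c) In the new order, $\Lambda'_T(z)$ equals $\Lambda'_{T\setminus\{v\}}(z)$, plus $z_v$ if $v\in T$. On sets that omit $v$, the functions $\Lambda$ and $\Lambda'$ agree and do not involve coordinate $v$.

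Let $y\in D_A$ and let $T'$ be infeasible in $\mathcal S'$. Then $T=\rho(T')$ is infeasible in $\mathcal S$. If $v\in T$ and $v^+\notin T$, then $v\in T'$ by (3). So Lemma 4.1 gives $\Lambda'_{T'}(\varphi(y))\ge\Lambda_T(y)\ge1$.

(d) Let $z\in D'_A$ and $y=\psi(z)$. Let $T$ be infeasible in $\mathcal S$, and hence in $\mathcal S'$. There are four cases.

- If $v\notin T$, then $\Lambda_T(y)=\Lambda'_T(z)\ge1$.
- If $v^+\in T$, then $\rho(T\setminus\{v\})=T$. So $\Lambda_T(y)=\Lambda'_{T\setminus\{v\}}(z)\ge1$.
- If $v\in T$, $v^+\notin T$ and $y_v=z_v+z_{v^-}$, then $\Lambda_T(y)=\Lambda'_T(z)\ge1$.
- Otherwise $v\in T$, $v^+\in N\setminus T$ and $y_v=y_{v^+}$. Put $T_1=T\cup T(\{v^+\})$, and let $F$ be a level set of $y$. If $v^+\notin F$, then $F\cap T_1=F\cap T$. If $v^+\in F$, then $F\cap T_1$ is the union of $F\cap T$ and the connected set $F\cap T(\{v^+\})$, and both contain $v$. Thus $\kappa(F\cap T_1)\le\kappa(F\cap T)$. By the second case, $\Lambda_T(y)\ge\Lambda_{T_1}(y)\ge1$. $\square$

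**Theorem 4.4.** *Let $\mathcal S$ be a system on a dismantlable order. Let $D_A^\circ$ be the set covering polyhedron of $\mathcal S^\circ$, and $D^\circ$ its integer hull. Put $s(x)_v=x_{v^-}-x_v$ for $v\in N$. Then*

$$P=\{x\in O:s(x)\in D^\circ\},\qquad P_A=\{x\in O:s(x)\in D_A^\circ\},$$

*and $\operatorname{gap}(\mathcal S)=\operatorname{gap}(\mathcal S^\circ)$.*

**Proof.** By Lemma 4.3 and the identity $\psi(\varphi(y))=y$, a single step gives $D=\{y\in K:\varphi(y)\in D'\}$, and likewise for $D_A$. The item $v^-$, if real, is detached after $v$. So the composition of the maps $\varphi$ sends $\mathbf 1-x$ to $s(x)$. The two formulas now follow from Proposition 3.2.

If $\alpha D'_A\subseteq D'$ and $y\in D_A$, then $\alpha y=\psi(\alpha\varphi(y))\in D$. If $\alpha D_A\subseteq D$ and $z\in D'_A$, then $\alpha z\in\varphi(\alpha\psi(z))+K'\subseteq D'$. Hence each step preserves the gap. $\square$

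**Theorem 4.5.** *On a dismantlable order, $\operatorname{gap}(\mathcal S)=\operatorname{gap}(\mathcal S^*)$. In particular, $\mathcal S$ is exact if and only if $\mathcal S^*$ is exact.*

**Proof.** Rule (3) is unchanged when sets are complemented and the order is reversed. Hence $(\mathcal S^*)^\circ=(\mathcal S^\circ)^*$, and by Theorem 4.4 we may assume that the order is trivial. The classical blocking relation [7] then gives

$$D=\{y\ge0: yz\ge1\text{ for all }z\in D_A^*\},$$

where $D_A^*$ is the polyhedron $D_A$ of the reversal. Thus $\alpha D_A\subseteq D$ if and only if $\alpha\, yz\ge1$ for all $y\in D_A$ and $z\in D_A^*$. This condition is symmetric in $\mathcal S$ and $\mathcal S^*$. $\square$

## 5. Minors without precedence constraints

Let $I\subseteq L$ be lower sets. We call the components $B_1,\dots,B_m$ of $L\setminus I$ *blocks*. The *block minor* given by $(I,L)$ is the system on $\{1,\dots,m\}$, with the trivial order, in which $W$ is feasible if $I\cup\bigcup_{i\in W}B_i$ is feasible.

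On the trivial order these are the usual clutter minors. The block minors of $\mathcal S^*$ are the reversals of those of $\mathcal S$.

**Proposition 5.1.** *On any order, every block minor of an exact system is exact.*

**Proof.** Let $\eta\in[0,1]^m$ satisfy $\eta(W)\ge1$ for every infeasible $W$ of the minor. Define $y\in K$ to be $0$ on $I$, $\eta_i$ on $B_i$, and $1$ outside $L$. Let $T$ be infeasible. If $T\not\subseteq L$, then $\Lambda_T(y)\ge1$. Otherwise $W=\{i:T\cap B_i\ne\emptyset\}$ is infeasible, and $\Lambda_T(y)\ge\eta(W)\ge1$.

Thus $\mathbf 1-y$ is a convex combination of characteristic vectors of feasible sets. Each of these vectors is tight for every bound and precedence constraint that is tight at $\mathbf 1-y$. So each set is a union of $I$ and some blocks, and $\mathbf 1-\eta$ lies in the polytope of the minor. $\square$

A system on the trivial order is *minimally nonideal* (mni) if it is not exact but all its minors with fewer items are exact. By Theorem 4.5, its reversal is also mni. For $t\ge2$, the *degenerate projective plane* $J_t$ is the mni system whose minimal infeasible sets are

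$$\{0,1\},\dots,\{0,t\},\ \{1,\dots,t\}.$$

We use the following part of Lehman's structure theorem.

**Theorem 5.2** (Lehman [13]; see also [16]). *Suppose an mni system on $m$ items is not a degenerate projective plane. Then its smallest infeasible sets have some size $r\ge2$, and there are exactly $m$ of them. Their incidence matrix is nonsingular and has $r$ ones in every column.*

**Lemma 5.3.** *Let $i\ne j$ be items of an mni system. After $x_j$ is fixed to either $0$ or $1$, feasibility still depends on $x_i$.*

**Proof.** Some minimal infeasible set contains $i$ and omits $j$. For $J_t$ this is immediate. In the other case, if there were no such set, columns $i$ and $j$ in Theorem 5.2 would be equal. This proves the claim for $x_j=0$. For $x_j=1$, apply it to the reversal. $\square$

**Theorem 5.4.** *A system on a dismantlable order is exact if and only if none of its block minors is mni. Equivalently, it is exact if and only if all its block minors are exact.*

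**Proof.** By Proposition 5.1, it suffices to find an mni block minor when $\mathcal S$ is not exact. By Theorem 4.4, $\mathcal S^\circ$ is then not exact, so it has an mni minor. We show that an mni block minor of $\mathcal S'$, given by $(I,L)$, is also a block minor of the system $\mathcal S$ from which $v$ was detached. The theorem follows by undoing the steps of Procedure B.

Suppose $v\notin L$. For the sets $S$ between $I$ and $L$, rule (3) puts $v$ in $\rho(S)$ exactly when $v^+\in S$. If $v^+$ is real, it is comparable with every other item comparable with $v$. So $(\rho(I),\rho(L))$ has the same blocks as $(I,L)$, except that $v$ is added to the block containing $v^+$, if there is one. It gives the same minor. The case $v\in I$ is symmetric, with $v^-$ in place of $v^+$.

In the remaining case $\{v\}$ is a block. Suppose $v^-\notin I$. Then $v^-$ lies in another block or outside $L$. In either case there is another block whose omission forces $v^-\notin S$, and hence $v^+\notin S$. With that block omitted, $\rho(S)$ does not depend on whether $v\in S$. This contradicts Lemma 5.3. Hence $v^-\in I$, and symmetrically $v^+\notin L$. Now $v$ is isolated in $L\setminus I$ in the old order too, and $\rho$ fixes every new lower set between $I$ and $L$. So $(I,L)$ gives the same minor of $\mathcal S$. $\square$

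## 6. Orders that are not dismantlable

A *$k$-crown*, $k\ge2$, consists of distinct items $d_1,\dots,d_k,c_1,\dots,c_k$ whose only relations are $d_i\prec c_i$ and $d_{i+1}\prec c_i$, with indices modulo $k$. For $k=2$ we also require that no item lies above both $d_1,d_2$ and below both $c_1,c_2$.

Kelly and Rival [9] proved that a finite lattice with no $k$-crown for any $k\ge3$ can be reduced to one element by single deletions, each leaving a sublattice. We need the following consequence.

**Lemma 6.1.** *An order without crowns is dismantlable.*

**Proof.** Let $N\ne\emptyset$. Take two disjoint copies of $N$ and add a least and a greatest element. Two elements with two distinct minimal upper bounds would give a 2-crown, so the result is a lattice. It has no crown, since a crown is connected and avoids the added elements.

By [9], some element $v$ can be deleted so as to leave a sublattice. Then $v$ is neither the join nor the meet of two other elements. It therefore lies in a copy of $N$ and is irreducible there.

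Deleting $v$ from $N$ creates no crown. Indeed, if $v$ lies above two incomparable items $d_1,d_2$ and below $c_1,c_2$, then so does $v^-$. The lemma follows by induction. $\square$

Let $N^+$ be obtained from $N$ by adding one item $e$ that is incomparable with all others.

**Proposition 6.2.** *Suppose that $N$ contains a crown. Then the output of Procedure A for $C=\{c_1,\dots,c_k\}$ depends on the lifting sequence. Moreover, some instance of (PK) on $N^+$ is not exact, although its reversal and all its block minors are exact.*

**Proof.** Put $T_0=T(C)$ and $h=\sum_i\chi^{U(d_i)}$. Each item of $T_0$ at which $h\ge2$ lies below, or equals, exactly one $c_i$. For $k\ge3$ this holds because different $c_i$ lie above different pairs of the $d_j$. For $k=2$ it is the additional requirement in the definition. Hence $c_1,\dots,c_k$ lie in different components of $T_0\cap F_1(h)$. Since $T_0\cap F_0(h)\ne\emptyset$,

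$$\Lambda_{T_0}(h)\ge k+1>k=\sum_i\Lambda_{T_0}(\chi^{U(d_i)}). \tag{5}$$

So $\Lambda_{T_0}$ is not linear, and the first claim follows from Lemma 3.1.

Give weight $k+1$ to each $d_i$, weight $1$ to each $c_i$, weight $k$ to $e$, and weight $0$ to the other items. Put $b=a(N^+)-k-1$. A lower set is infeasible exactly when it contains all the $d_i$ and, in addition, $e$ or all the $c_i$.

The reversal has capacity $k$. Its lifted IC inequalities include $x_{d_i}\le0$ and $x_e+x_{c_i}\le1$ for all $i$. Together with the bounds and the reversed precedence constraints, they admit only feasible integer points. After $x_e$ is complemented they are all bounds or difference constraints, so they define an integral polytope. Thus the reversal is exact. By Proposition 5.1, and Theorem 4.5 for the trivial order, all block minors of the instance are exact.

Now consider

$$y=\frac{h+\chi^{\{e\}}}{k+1}+\chi^{N\setminus T_0},$$

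and let $T$ be infeasible. We bound $\Lambda_T(y)$ by superadditivity. If $T$ meets $N\setminus T_0$, the last term contributes at least one. If $e\in T$, each of the $k+1$ sets $U(d_1),\dots,U(d_k),\{e\}$ contributes $1/(k+1)$. Otherwise $T=T_0$, and (5) applies. Hence $y\in D_A$.

A feasible set omits some $d_i$, and with it two items of $C$, or it omits $e$ and an item of $C$. So $y_e+y(C)\ge2$ is valid for $D$. At our point the left side is $(2k+1)/(k+1)<2$. The instance is therefore not exact. $\square$

**Theorem 6.3.** *For a finite partial order $N$, the following are equivalent.*

(i) *For every incomparable set, Procedure A gives the same inequality for all lifting sequences.*

(ii) *$N$ has no crown.*

(iii) *$N$ is dismantlable.*

(iv) *Every instance of (PK) on $N^+$ with an exact reversal is exact.*

(v) *Every instance of (PK) on $N^+$ whose block minors are all exact is exact.*

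**Proof.** Each of (i), (iv) and (v) implies (ii) by Proposition 6.2, and (ii) implies (iii) by Lemma 6.1. If $N$ is dismantlable, so is $N^+$. Then (i), (iv) and (v) follow from Corollary 4.2 and Theorems 4.5 and 5.4. $\square$

The failure on general orders can be arbitrarily large. To show this we adapt the standard set covering example built from binary vector spaces.

**Proposition 6.4.** *For $n=2^{q+1}-1$ with $q\ge2$, there is an instance of (PK) with gap greater than $\frac13\log_2(n+1)$ whose reversal and block minors are all exact.*

**Proof.** Take an item $r$, and items $d_\xi,c_\xi$ for every nonzero $\xi\in\mathbb F_2^q$. Let $r\prec c_\eta$ for all $\eta$, and let $d_\xi\prec c_\eta$ when $\xi\cdot\eta=1$. The $c_\eta$ have weight zero, the other items have weight one, and $b=a(N)-1$. The reversal has capacity zero, and its singleton IC inequalities define the face of $O$ spanned by its feasible sets. So it is exact, and as before so are the block minors.

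Let $y$ equal $2/(q+1)$ on the $c_\eta$ and $1/(q+1)$ elsewhere. Suppose an infeasible $T$ contains $j$ of the $c_\eta$. Then $\kappa(T)$ is the number of vectors, including zero, orthogonal to these $j$ vectors. Hence

$$\Lambda_T(y)\ge\frac{j+2^{q-j}}{q+1}\ge1,$$

and $y\in D_A$. Each $d_\xi$ has $2^{q-1}$ successors, so

$$y_r+2^{1-q}\sum_\eta(y_{c_\eta}-y_r)\ge1$$

is valid for $D$. At our point its left side is less than $3/(q+1)$. $\square$

## 7. The exact knapsack instances

If $S$ and $T$ are lower sets, no item of $S\setminus T$ is comparable with an item of $T\setminus S$. The components of these two sets are therefore the blocks of $(S\cap T,S\cup T)$.

**Theorem 7.1.** *For an instance of (PK) on a dismantlable order, the following are equivalent.*

(i) *The instance is exact.*

(ii) *No block minor is a degenerate projective plane.*

(iii) *For every feasible $S$ and infeasible $T$, each component of $S\setminus T$ is strictly lighter than the heaviest component of $T\setminus S$.*

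(iv) *For every maximal feasible $S$ and minimal infeasible $T$, the set $T\setminus S$ is connected.*

**Proof.** (i) $\Rightarrow$ (ii) follows from Proposition 5.1.

(ii) $\Rightarrow$ (iii). Suppose a component $B_0$ of $S\setminus T$ is at least as heavy as each of the components $B_1,\dots,B_t$ of $T\setminus S$. With $I=S\cap T$, the set $I\cup B_0$ is feasible and $I\cup B_1\cup\dots\cup B_t$ is infeasible. As long as both properties can be kept, move a block $B_i$ with $i\ge1$ into $I$, or discard it, and renumber.

At the end, every $I\cup B_0\cup B_i$ is infeasible, and $\{1,\dots,t\}$ is a minimal infeasible set of blocks. Since $a(B_i)\le a(B_0)$, each $I\cup B_i$ is feasible, as is $I$. So $t\ge2$, and the block minor on $B_0,\dots,B_t$ is $J_t$.

(iii) $\Rightarrow$ (i). If the instance is not exact, Theorem 5.4 gives an mni block minor $(I,L)$. Let $B_0$ be a heaviest block. By Lemma 5.3, $I\cup B_0$ is feasible and $L\setminus B_0$ is infeasible. This pair violates (iii).

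(iii) $\Rightarrow$ (iv). Let $S$ be maximal feasible and $T$ minimal infeasible. Suppose $T\setminus S$ has a heaviest component $B_1$ and another component $B_2$. Then $S_1=T\setminus B_2$ is feasible and $T_1=S\cup B_2$ is infeasible. The set $B_1$ is a component of $S_1\setminus T_1$. The components of $T_1\setminus S_1$ are $B_2$ and those of $S\setminus T$, and by (iii) none is heavier than $B_1$. So $(S_1,T_1)$ violates (iii).

(iv) $\Rightarrow$ (iii). A violation of (iii) persists when $S$ is enlarged and $T$ is reduced. So we may take $S$ maximal and $T$ minimal. Then $T\setminus S$ is connected and $a(T\setminus S)>a(S\setminus T)$, so there is no violation. $\square$

For example, consider $12x_1+x_2+4x_3+4x_4+4x_5\le12$. On the trivial order this is $J_4$, which is not exact. Now let item 2 precede items 3, 4 and 5. The maximal feasible sets are $\{1\}$ and the sets $\{2,i,j\}$ with $3\le i<j\le5$. The minimal infeasible sets are $\{1,2\}$ and $\{2,3,4,5\}$. Condition (iv) holds, so this instance is exact.

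The next result extends the theorem of Laurent and Sassano [10] quoted in Section 1.

**Corollary 7.2.** *Fix a dismantlable order and the weights. Then (PK) is exact for every capacity if and only if, for all lower sets $I\subsetneq L$, some component of $L\setminus I$ has weight at least $\frac12a(L\setminus I)$. This holds, in particular, if $a_i\ge a_1+\dots+a_{i-1}$ for all $i$ in some numbering of the items.*

**Proof.** Suppose the condition holds, and let $S$ be feasible and $T$ infeasible. The set $S\setminus T$ carries less than half the weight of the symmetric difference. So a component carrying at least half lies in $T\setminus S$, which gives (iii).

If the condition fails for $(I,L)$, let $B_0$ be a heaviest block and put $b=a(I\cup B_0)$. Then $I\cup B_0$ and $L\setminus B_0$ violate (iii).

For the last assertion, take the component containing the item of largest index in $L\setminus I$. $\square$

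**Theorem 7.3.** *An exact instance of (PK) on a dismantlable order has at most $M=1+n(n+1)/2$ maximal feasible sets. On dismantlable orders, exactness can be decided, and exact instances can be solved, in time polynomial in the binary input length.*

**Proof.** Let $S\ne S_1$ be maximal feasible sets of an exact instance. We may assume that a heaviest component of their symmetric difference lies in $S$. If $S\setminus S_1$ had a second component $B$, then $S$ and the infeasible set $S_1\cup B$ would violate Theorem 7.1(iii). Hence

$$(\kappa(S\setminus S_1)-1)(\kappa(S_1\setminus S)-1)=0. \tag{6}$$

On the trivial order this is the 1-Sperner property of Boros et al. [3]. We apply the standard polynomial method. For lower sets with characteristic vectors $x=\chi^S$ and $x'=\chi^{S_1}$, formula (4) gives

$$\kappa(S\setminus S_1)=\sum_{v\in N}(x_v-x_{v^+})(x'_{v^-}-x'_v).$$

So for fixed $S$, the left side of (6) is a polynomial in $x'$ of degree at most two. It equals one at $S$ and zero at every other maximal feasible set. These polynomials are therefore linearly independent as functions on $\{0,1\}^N$. They lie in a space of dimension $1+n+\binom n2=M$, which proves the bound.

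For any instance, build a branching tree whose nodes are pairs $I\subseteq L$ of lower sets, with root $(\emptyset,N)$. A node represents the lower sets between $I$ and $L$. Call it *open* if $I$ is feasible and $L$ is infeasible. At an open node, choose a heaviest item $h\in L\setminus I$ and create the children

$$(I\cup T(\{h\}),\,L)\qquad\text{and}\qquad(I,\,L\setminus U(h)).$$

They partition the sets represented by the node. All other nodes are leaves.

We claim that every open node represents a maximal feasible set of the instance. Let $S$ be maximal among the feasible sets it represents, and let $i$ be a minimal item of $L\setminus S$. Then $a(S)+a_i>b$. Suppose $S\cup\{j\}$ is feasible for some $j\notin S$. Then $j\notin L$, so $j\in U(h)$ for an item $h$ excluded at an ancestor. Since $h\notin S$ and $S\cup\{j\}$ is a lower set, $j=h$. But $i$ was available when $h$ was chosen, so $a_h\ge a_i$, a contradiction.

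Open nodes have depth less than $n$, and nodes of equal depth represent disjoint families. An exact instance thus has at most $nM$ open nodes. If more appear, we stop and report that the instance is not exact.

Otherwise the tree has $O(n^3)$ leaves. Every maximal feasible set is the set $L$ of a leaf, and every minimal infeasible set is the set $I$ of a leaf. We identify them by trying single additions and deletions, and then test Theorem 7.1(iv).

Finally, to solve (PK), find a most profitable lower set inside each maximal feasible set. Each of these problems is a minimum cut problem [15]. $\square$

## 8. Concluding remarks

Sequence independence of Procedure A is a property of single inequalities, but it has consequences for the whole relaxation. Where it holds, the precedence constraints can be removed without changing the gap, and the only obstructions to exactness are the classical minimally nonideal clutters. For a single knapsack constraint these reduce to the degenerate projective planes, and their presence can be tested efficiently.

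Two questions remain open here. Laurent and Sassano [10] also obtained the max-flow min-cut property, and we do not know whether the lifted inequalities of an exact knapsack instance on a dismantlable order give a totally dual integral description. We also do not know how large the gap of an instance with an exact reversal can be on a general order. Proposition 6.4 shows that it can grow at least logarithmically.
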